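# Undominated Strategies and the Correct Mean Field in Linear–Quadratic Mean Field Games under Erroneous Initial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-population linear–quadratic mean field game of Jin, Ren, Yao and Zhang, in which agents misobserve the initial mean field. We take Gaussian initial states and errors with known nonsingular covariances, and nondegenerate state noise. The initial mean $z_0$ and the average error $\bar E$ are unknown. We ask whether agents using undominated strategies can generate the correct-information mean field exactly, for every $(z_0,\bar E)$. The answer depends on the rank $r$ of an explicit Gramian. With finitely many strategy types it is possible if and only if $r\le2$, and the strategy is then unique. With a continuum of types it is always possible. If $r\ge3$ and all agents use one undominated strategy, a uniformly small displacement of the mean field must somewhere reach $(r-2-o(1))/|\bar E|_*$, in explicit normalizations. Under weak coupling we construct equilibria showing that the constant $r-2$ is sharp.

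## 1. Introduction

In a mean field game (MFG), each agent responds to an aggregate that the responses themselves produce [1,2]. In the linear–quadratic (LQ) case, the equilibrium aggregate $z^c$ is determined by the model and the initial mean $z_0$. An agent who does not know $z_0$ cannot compute its equilibrium feedback.

Jin, Ren, Yao and Zhang [3] study agents who observe $z_0+E_i$ and act as if this value were correct. The mean field is then displaced linearly in the average error $\bar E$. Revision at a later time corrects the information but inherits the displacement already accumulated. We ask whether the displacement has to occur at all. Can the population follow $z^c$ exactly although no agent knows it? Would each agent accept the strategy that achieves this? If not, how small can the displacement be?

Related work on this model concerns recovery of the errors. The paper [3] gives a Gramian criterion in the deterministic case. Maximum-likelihood estimation and strategy modification are developed in [4,5], and asynchronous replanning in [6]. These procedures continue from the displaced state. Partial observation and Bayesian beliefs in MFGs are treated in [7,8]. Equilibria under a flat prior are familiar from static quadratic games [9].

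Our tools come from statistical decision theory. The usual estimator of a normal mean is admissible exactly in dimensions one and two [10,11], and shrinkage toward a possibly biased second observation appears in [12]. Brown [13] related admissibility to recurrence, and his theory gives the boundary "dimension minus two" for a single Gaussian observation. In our game the estimates must be causal and the loss accumulates over time. In addition, both the law of the data and the quantity to be estimated depend on the strategy of the population.

Under the Gaussian and solvability assumptions of Section 2, we obtain the following results.

- We give a filter that reproduces $z^c$ with no observability condition, and introduce a Gramian $\mathcal S$ of rank $r$ that measures the incentive to abandon it.
- Finitely many undominated strategies can reproduce $z^c$ for all $(z_0,\bar E)$ if and only if $r\le2$. For $r\ge3$ they fail at almost every $(z_0,\bar E)$. A continuum of undominated strategies can reproduce $z^c$ for every $r$.
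- For a single undominated strategy and $r\ge3$, we prove a lower bound on the displacement with constant $r-2$. We show that it is sharp under weak coupling.

Section 2 formulates the problem and Section 3 constructs the filter. Section 4 treats exact equilibria and Section 5 the size of the displacement. Section 6 gives examples. The longer proofs are in the Supplementary Material.

## 2. Problem formulation and correct-information benchmark

### 2.1 Limiting model and information structure

Given deterministic mean state and mean control paths $(z,\bar u)$, an agent has state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$, and

$$dx_t=(Ax_t+Bu_t+Cz_t+F\bar u_t)\,dt+D\,dW_t,\qquad x_0=X_0,$$

$$\begin{aligned}J(u)=\tfrac12\mathbb E\Big[&\int_0^T\big(\|x_t-s\|_{Q_I}^2+\|u_t\|_R^2+\|x_t-\Gamma z_t-\eta\|_Q^2\big)dt\\&+\|x_T-\bar s\|_{\bar Q_I}^2+\|x_T-\bar\Gamma z_T-\bar\eta\|_{\bar Q}^2\Big].\end{aligned}$$

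The coefficients are constant, $Q_I,Q,\bar Q_I,\bar Q\succeq0$, and $R\succ0$. Put $K_B=R^{-1}B^\top$. The agent observes its own trajectory and the initial signal $\zeta=z_0+E$.

**Assumption 2.1.** The variables $X_0\sim N(z_0,\Sigma_0)$, $E\sim N(\bar E,\Sigma^E)$ and the Brownian motion $W$ are independent. The $n\times n$ matrices $\Sigma_0,\Sigma^E,D$ are nonsingular. Agents know all model data except $\vartheta=(z_0,\bar E)\in\mathbb R^{2n}$.

### 2.2 Correct-information benchmark

We recall the benchmark from [3, Sections 2–3]. Let

$$-\dot P^1=P^1A+A^\top P^1+Q_I+Q-P^1BK_BP^1,\qquad P_T^1=\bar Q_I+\bar Q,$$

$$\begin{aligned}-\dot g&=(A^\top-P^1BK_B)g+(P^1C-Q\Gamma)z+P^1F\bar u-Q_Is-Q\eta,\\ g_T&=-\bar Q_I\bar s-\bar Q(\bar\Gamma z_T+\bar\eta).\end{aligned}\tag{1}$$

Completion of squares gives

$$J(u)-\min J=\tfrac12\mathbb E\int_0^T\|u_t+K_B(P_t^1x_t+g_t)\|_R^2\,dt.\tag{2}$$

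Put $\mathcal Q=Q_I+Q-Q\Gamma$ and $\bar{\mathcal Q}=\bar Q_I+\bar Q-\bar Q\bar\Gamma$.

**Assumption 2.2.** The following equation has a solution on $[0,T]$:

$$-\dot P^0=P^0(A+C)+A^\top P^0+\mathcal Q-P^0(B+F)K_BP^0,\qquad P_T^0=\bar{\mathcal Q}.$$

Assumptions 2.1 and 2.2 hold throughout. Let $\Phi^1$ be the fundamental matrix of $A+C-(B+F)K_BP^0$ with $\Phi_0^1=I$, and let $M^g=(P^0-P^1)\Phi^1$. Write $(z^\circ,\bar u^\circ,g^\circ)$ for the correct-information equilibrium with initial mean zero. The one with initial mean $z_0$ is

$$z^c=z^\circ+\Phi^1z_0,\qquad \bar u^c=\bar u^\circ-K_BP^0\Phi^1z_0,\qquad g^c=g^\circ+M^gz_0.$$

Define

$$L_t=R^{-1/2}B^\top M_t^g,\qquad H_t=D^{-1}(C-FK_BP_t^0)\Phi_t^1.$$

We write $\mathbb H=L^2([0,T];\mathbb R^d)$. Norms and inner products in time are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $K$ denotes constants depending only on the model.

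### 2.3 Strategies, displacement and regret

An agent can compute

$$Y_t=D^{-1}\Big[x_t-X_0-\int_0^t(Ax+Bu+Cz^\circ+F\bar u^\circ)\,dt'\Big].$$

This process does not depend on its own control. Its information is $\mathcal F_t=\sigma(X_0,\zeta,Y_{[0,t]})$. A *strategy* is a progressively measurable functional $\alpha$ of these data, used through

$$u_t=-K_B(P_t^1x_t+g_t^\circ)-R^{-1/2}\alpha_t.$$

Every progressively measurable control has this form. An informed agent in the benchmark uses $\alpha=Lz_0$, and the agents of [3] use $\alpha=L\zeta$.

Suppose that the population mean of $\alpha$ is $Lz_0+b$, with $b\in\mathbb H$. Then $\delta z=z-z^c$ and $\delta\bar u=\bar u-\bar u^c$ satisfy

$$\delta\dot z=(A+C)\delta z+(B+F)\delta\bar u,\quad\delta z_0=0,\quad\delta\bar u=-K_BP^1\delta z-R^{-1/2}b.\tag{3}$$

Thus $b=0$ if and only if $(z,\bar u)=(z^c,\bar u^c)$. We call $b$ the *displacement*. Let $\delta g$ be the resulting change in (1), and define bounded linear operators

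$$\mathcal Cb=D^{-1}(C\delta z+F\delta\bar u),\qquad\mathcal Tb=R^{-1/2}B^\top\delta g.$$

The operator $\mathcal C$ is causal, and

$$dY_t=(H_tz_0+(\mathcal Cb)_t)\,dt+dW_t.$$

Denote the law of the data by $\mathbb P_\vartheta^b$. All these laws are equivalent, and we identify strategies that agree almost everywhere. When $b$ is a function of $\vartheta$, we write $\mathbb P_\vartheta^b$ for $\mathbb P_\vartheta^{b(\vartheta)}$. By (2), the *regret* $J-\min J$ equals

$$\mathcal R_b(\vartheta,\alpha)=\tfrac12\mathbb E_\vartheta^b\|\alpha-\tau(\vartheta)\|^2,\qquad\tau(\vartheta)=Lz_0+\mathcal Tb(\vartheta).\tag{4}$$

**Lemma 2.3.** The operator $I-\mathcal T$ has a bounded inverse on $\mathbb H$.

**Proof.** The operator $\mathcal T$ is bounded into the Sobolev space $W^{1,2}$, so it is compact. It suffices to prove that $I-\mathcal T$ is injective. Let $b=\mathcal Tb$ and $p=P^1\delta z+\delta g$. Then $\delta\bar u=-K_Bp$, $\dot p=-A^\top p-\mathcal Q\delta z$ and $p_T=\bar{\mathcal Q}\delta z_T$. Hence $p-P^0\delta z$ solves a homogeneous linear equation with terminal value zero, and vanishes. Now (3) gives $\delta z=0$, $\delta\bar u=0$ and $b=0$. $\square$

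We measure displacement by

$$\Delta(\vartheta)=\|(I-\mathcal T)b(\vartheta)\|.$$

By (3) and Lemma 2.3, it is comparable to $\sup_t|\delta z_t|+\|\delta\bar u\|$.

### 2.4 Equilibrium in undominated strategies

A *profile* consists of a probability measure $\nu$ on a set of types, a jointly measurable family of strategies $\alpha^\iota$, and a map $b:\mathbb R^{2n}\to\mathbb H$, such that for every $\vartheta$

$$\int\mathbb E_\vartheta^b\|\alpha^\iota\|^2\,\nu(d\iota)<\infty,\qquad\int\mathbb E_\vartheta^b\alpha^\iota\,\nu(d\iota)=Lz_0+b(\vartheta).$$

Types are independent of $(X_0,E,W)$. The profile is *exact* if $b\equiv0$.

A strategy is *dominated against $b$* if another strategy has no larger regret for every $\vartheta$ and smaller regret for some $\vartheta$. Comparing costs instead of regrets gives the same notion. A profile is an *equilibrium* if almost every type is undominated against $b$.

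By strict convexity of (4) and equivalence of the laws, a strategy of finite regret is undominated if and only if no different strategy has regret at most as large everywhere. In particular, a Bayes response to any prior is undominated if its Bayes regret is finite. Our requirement is therefore a weak form of rationality.

## 3. Exact reproduction of the correct mean field

This section addresses the first question. An agent's own initial state is an unbiased observation of $z_0$, and its trajectory supplies more information. Set

$$V_t=\Big(\Sigma_0^{-1}+\int_0^tH^\top H\,dt'\Big)^{-1},\qquad\hat z_t=V_t\Big(\Sigma_0^{-1}X_0+\int_0^tH^\top dY\Big),\qquad\alpha_t^*=L_t\hat z_t.$$

Equivalently, $d\hat z_t=V_tH_t^\top(dY_t-H_t\hat z_t\,dt)$ with $\hat z_0=X_0$. Under $\mathbb P_\vartheta^b$,

$$\hat z_t=z_0+V_t\xi_t+V_t\int_0^tH^\top\mathcal Cb\,dt',\qquad\xi_t=\Sigma_0^{-1}(X_0-z_0)+\int_0^tH^\top dW.\tag{5}$$

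Here $\xi$ is a centered Gaussian martingale with covariance $V_t^{-1}$. Put $e_t^*=L_tV_t\xi_t$.

**Proposition 3.1.** The strategy $\alpha^*$ forms an exact profile, with constant regret $\mathcal R^*=\frac12\int_0^T\operatorname{tr}(L_tV_tL_t^\top)\,dt$. Every exact profile has average regret

$$\mathcal R^*+\tfrac12\int\mathbb E_\vartheta^0\|\alpha^\iota-\alpha^*\|^2\,\nu(d\iota).$$

**Proof.** The first statement follows from (5) with $b=0$. The second is the Lehmann–Scheffé argument. By Girsanov's formula, $(\hat z_t,\zeta)$ is a complete sufficient statistic for the laws $\mathbb P_\vartheta^0$ on $\mathcal F_t$. For an exact profile, $\bar\alpha=\int\alpha^\iota d\nu$ has mean $Lz_0$ for every $\vartheta$. Hence

$$\mathbb E^0[\bar\alpha_t\mid\hat z_t,\zeta]=\alpha_t^*\quad\text{for a.e. }t.\tag{6}$$

The cross term in the expansion of (4) around $\alpha^*$ therefore averages to zero. $\square$

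To decide whether an agent would keep $\alpha^*$, define

$$\mathcal S=\int_0^TV_t(M_t^g)^\top BK_BM_t^gV_t\,dt,\qquad r=\operatorname{rank}\mathcal S.\tag{7}$$

Define $\mathsf G:\mathbb R^n\to\mathbb H$ by $(\mathsf Gy)_t=L_tV_ty$, so that $\mathcal S=\mathsf G^*\mathsf G$. Let $\mathcal S^+$ be the pseudoinverse, and put

$$\Pi=\mathcal S\mathcal S^+,\qquad|y|_*=(y^\top\mathcal S^+y)^{1/2}=\|\mathsf G\mathcal S^+y\|,\qquad\hat E=\zeta-X_0.$$

**Proposition 3.2.** Let $r\ge3$ and $\gamma(y)=(r-2)\mathcal S^+y/|y|_*^2$. For every $\vartheta$,

$$\mathcal R_0\big(\vartheta,\alpha^*+\mathsf G\gamma(\hat E)\big)=\mathcal R^*-\tfrac12(r-2)^2\,\mathbb E|\hat E|_*^{-2}<\mathcal R^*.$$

**Proof.** Since $W$ is independent of $\hat E$, Gaussian integration by parts in $X_0$ gives

$$\mathbb E\langle e^*,\mathsf G\gamma(\hat E)\rangle=\mathbb E[\xi_0^\top\mathcal S\gamma(\hat E)]=-\mathbb E\operatorname{div}(\mathcal S\gamma)(\hat E).\tag{8}$$

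Both $\operatorname{div}(\mathcal S\gamma)(y)$ and $\|\mathsf G\gamma(y)\|^2$ equal $(r-2)^2/|y|_*^2$, which is locally integrable for $r\ge3$. Expanding (4) gives the formula. $\square$

This James–Stein deviation is the same filter started from $X_0+\Sigma_0\gamma(\hat E)$. When $r\ge3$, the erroneous signal is thus worth using however large its bias may be.

## 4. Exact equilibria

We turn to the second question. Proposition 3.2 does not settle it, because different agents might use undominated strategies whose biases cancel.

### 4.1 Finitely many types

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, an exact equilibrium with finitely many types exists if and only if $r\le2$. In every such equilibrium, all types of positive mass use $\alpha^*$.

The proof reduces each type to a family of admissible scalar estimators and shows that finitely many of these cannot have cancelling biases. It is given in Section S2.1.

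**Corollary 4.2.** If $r\ge3$, every equilibrium with finitely many types has $b(\vartheta)\ne0$ for Lebesgue-almost every $\vartheta$.

**Proof.** Let $\bar\alpha$ be the average strategy. The likelihood ratios of $\mathbb P_\vartheta^0$ with respect to $\mathbb P_0^{b(0)}$ are analytic in $\vartheta$ with values in $L^2$. So $\vartheta\mapsto\mathbb E_\vartheta^0\bar\alpha-Lz_0$ is real analytic. It vanishes wherever $b$ does. If that set is not null, the map vanishes identically.

In that case $b=\mathbb E_\vartheta^b\bar\alpha-\mathbb E_\vartheta^0\bar\alpha$ at each $\vartheta$. The Cauchy–Schwarz inequality and causality of $\mathcal C$ give

$$|b_t|^2\le\mathbb E_\vartheta^b|\bar\alpha_t|^2\Big(e^{\int_0^t|\mathcal Cb|^2}-1\Big)\le K_\vartheta\,\mathbb E_\vartheta^b|\bar\alpha_t|^2\int_0^t|b|^2.$$

Gronwall's lemma yields $b\equiv0$, which contradicts Theorem 4.1. $\square$

### 4.2 A continuum of types

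**Theorem 4.3.** Under Assumptions 2.1 and 2.2, for every $r$ and every $\varepsilon>0$ there is an exact equilibrium with a continuum of types such that

$$\int\alpha^\iota\,\nu(d\iota)=\alpha^*,\qquad\sup_t|\alpha_t^\iota-\alpha_t^*|\le\varepsilon.$$

Each type uses the posterior mean under its own, possibly improper, prior. Deep valleys of this prior at large scales make the strategy undominated. The log-priors have stationary centered increments across the population, so the biases cancel. Section S2.2 gives the construction.

**Remark 4.4.** Types are fixed attributes of agents and cannot be replaced by a lottery. By Jensen's inequality, an agent drawing its type from $\nu$ would do no better than with $\alpha^*$, which is dominated when $r\ge3$.

## 5. Displacement under a single strategy

We now answer the third question for populations with one type. Here the data and the target in (4) both depend on an unknown nonlinear map $b$.

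**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold and let $r\ge3$. There is a constant $K$ such that every equilibrium with one type satisfies

$$\sup_\vartheta|\bar E|_*\Delta(\vartheta)+K\Big(\sup_\vartheta\Delta(\vartheta)\Big)^{1/4}\ge r-2.\tag{9}$$

No smoothness of $b$ and no uniform bound on the regret are required. Section S2.3 constructs a dominating strategy whenever (9) fails.

**Theorem 5.2.** Let Assumptions 2.1 and 2.2 hold and let $r\ge3$. There is $\varsigma=\varsigma(n,\Sigma_0,\Sigma^E)>0$ with the following property. If $L,H,\mathcal C,\mathcal T$ have norm at most $\varsigma$ as operators into $L^2$, then for every sufficiently large $\beta$ there is an equilibrium with one type such that

$$\Delta(\vartheta)\le\frac{r-2+K/\beta}{(\beta^2+|\bar E|_*^2)^{1/2}}\quad\text{for all }\vartheta.\tag{10}$$

For these models, the infimum of the left side of (9) over equilibria with one type is exactly $r-2$.

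The proof is in Section S2.4. The four operators vanish when $(C,F,\Gamma,\bar\Gamma)=0$ and depend continuously on these matrices. The hypothesis therefore holds for all sufficiently weak couplings. For comparison, the strategy $L\zeta$ of [3] has the linear displacement $b=L\bar E$.

## 6. Examples

By continuity, $\ker\mathcal S=\bigcap_t\ker(L_tV_t)$.

### 6.1 Independent copies of a scalar game

Since $L_T=-R^{-1/2}B^\top\bar Q\bar\Gamma\Phi_T^1$, we have $r\ge\operatorname{rank}(B^\top\bar Q\bar\Gamma)$. In the stochastic experiment of [3], all matrices are multiples of the identity and $B^\top\bar Q\bar\Gamma=I/2$, so $r=n$. That experiment has $n=2$, and $\alpha^*$ is an exact equilibrium. With a third independent copy of the same scalar game, no exact equilibrium with finitely many types exists.

### 6.2 Terminal coupling

Let $C=0$, $F=0$ and $\Gamma=0$. Then $V_t=\Sigma_0$, and $\tilde g_t=M_t^gy$ solves

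$$\dot{\tilde g}=-(A^\top-P^1BK_B)\tilde g,\qquad\tilde g_T=-\bar Q\bar\Gamma\Phi_T^1y.$$

Hence $B^\top\tilde g\equiv0$ if and only if $B^\top e^{A^\top(T-t)}\tilde g_T\equiv0$. It follows that

$$r=\operatorname{rank}\big([B,AB,\dots,A^{n-1}B]^\top\bar Q\bar\Gamma\big).$$

In a rendezvous problem, $\bar\Gamma=I$ and $\bar Q\succ0$, so $r$ is the dimension of the controllable subspace. Double integrators on a line have $r=2$, and triple integrators have $r=3$.

### 6.3 One relevant unknown and rank three

Take $n=3$, $d=1$ and

$$C=-A=\operatorname{diag}(0,1,2),\quad B=e_1,\quad F=0,\quad D=\bar\Gamma=I,\quad R=1,\quad\bar Q=e_1e_1^\top,$$

with $Q_I=Q=\bar Q_I=0$. Then $P^0=0$, $\Phi^1=I$, $L_t=-e_1^\top/(1+T-t)$ and $V_t=\Sigma_0(I+tC^2\Sigma_0)^{-1}$. So $r$ is the dimension of the span of the vectors $(C^2\Sigma_0)^je_1$, $j\ge0$. A diagonal $\Sigma_0$ gives $r=1$. For

$$\Sigma_0=\begin{pmatrix}3&1&1\\1&1&0\\1&0&1\end{pmatrix},$$

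the first three vectors are $(1,0,0)$, $(0,1,4)$ and $(0,1,16)$, so $r=3$.

Only the number $e_1^\top z_0$ enters the benchmark feedback, and at each fixed time its estimate $e_1^\top\hat z_t$ is admissible. The strategy is nevertheless dominated over the whole horizon. The obstruction is created by learning from two coordinates that are uncontrolled and carry no cost.

## 7. Conclusion

In the Gaussian limiting game, a private filter can keep the population on the correct-information path. With finitely many types, exactness is compatible with undominated play precisely when the Gramian (7) has rank at most two. A continuum of types removes the restriction.

The lower bound (9) holds for every coupling allowed by Assumption 2.2, but we have proved its sharpness only under weak coupling. We have not treated countably infinite sets of types, degenerate noise or finite populations.

# Supplementary Material

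## S1. Additional results on posterior strategies

Let $\pi>0$ be a function on $\mathbb R^{2n}$ and let $b:\mathbb R^{2n}\to\mathbb H$ be Borel. Call $(\pi,b)$ *regular* if $\log\pi$ is $2$-Lipschitz and $\|\mathcal Cb(\vartheta)\|,\|\mathcal Tb(\vartheta)\|\le1$ for all $\vartheta$.

Let $\alpha_t^{\pi,b}$ be the posterior mean of $\tau_t$ given $\mathcal F_t$, under the possibly improper prior $\pi$. Let $q_t^b(\vartheta,h)$ be the posterior density at $\vartheta+h$, viewed as a random variable under $\mathbb P_\vartheta^b$, and let $p_t^b(\vartheta,h)$ be its expectation. We write $h=(h_1,h_2)$ and use jointly measurable versions.

**Lemma S1.1.** There is $\phi(h)=K_0e^{-|h|^2/K_0}$ such that, for regular $(\pi,b)$ and $(\pi,b')$,

$$\|q_t^b(\vartheta,h)\|_4\le\phi(h),\qquad|p_t^b-p_t^{b'}|(\vartheta,h)\le\mathsf d\,\phi(h),$$

where $\mathsf d=\sup_{h'}\|\mathcal C(b-b')(\vartheta+h')\|/(1+|h'|)^3$. The constant $K_0$ depends only on $n,\Sigma_0,\Sigma^E$ and an upper bound for $\|H\|$.

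**Proof.** Constants in this proof have the stated dependence. Let $\mathcal N$ be the isonormal process of the standardized initial noises and $W$. Then $q=e^U/Z$, where $Z=\int e^Udh$ and

$$U(h)=\log\frac{\pi(\vartheta+h)}{\pi(\vartheta)}+\mathcal N(v(h))-\tfrac12|v(h)|^2,$$

$$v(h)=\Big(\Sigma_0^{-1/2}h_1,\ (\Sigma^E)^{-1/2}(h_1+h_2),\ 1_{[0,t]}\big[Hh_1+\mathcal Cb(\vartheta+h)-\mathcal Cb(\vartheta)\big]\Big).$$

We have $|h|/K\le|v(h)|\le K(1+|h|)$, and $|v(h)-v(h')|\le K$ if $|h-h'|\le1$. Given $(X_0,\zeta)$, the conditional mean of $e^{U(h)}$ has Gaussian decay in $h$. Hence $Z<\infty$ almost surely.

By Jensen's inequality, $Z$ is at least a constant times the exponential of the average of $U$ over any unit ball. The ball centered at $0$ gives $\mathbb EZ^{-1/2}\le K$. The ball centered at $h$ bounds $q(h)$ by the exponential of a Gaussian variable with mean at most $K(1+|h|)$ and variance at most $K$. Thus $\mathbb Eq(h)^{31/4}\le Ke^{K|h|}$.

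Also $\mathbb Ee^{U(h)/2}\le e^{|h|-|v(h)|^2/8}$. Two applications of Cauchy–Schwarz give

$$\mathbb Eq^{1/4}\le Ke^{-|h|^2/K},\qquad\mathbb Eq^4\le(\mathbb Eq^{1/4})^{1/2}(\mathbb Eq^{31/4})^{1/2}.$$

This proves the first bound.

For the second, interpolate linearly between $b$ and $b'$, and let a dot denote differentiation in the interpolation parameter. Then $|\dot v(h)|\le2\mathsf d(1+|h|)^3$ and $\dot U=\mathcal N(\dot v)-\langle v,\dot v\rangle$. So $\|\dot U(h)\|_2\le K\mathsf d(1+|h|)^4$. The same conditioning as above justifies differentiating $Z$, and

$$\dot q(h)=q(h)\Big(\dot U(h)-\int q\dot U\,dh'\Big).$$

Hölder's inequality and the first bound give $\mathbb E|\dot q(h)|\le\mathsf d\,\phi(h)$ after enlarging $K_0$. Integration along the interpolation finishes the proof. $\square$

Call $\pi$ *recurrent* if there are Lipschitz functions $\chi_j:\mathbb R^{2n}\to[0,1]$, equal to $1$ on the unit ball, with $\int\chi_j^2\pi<\infty$ and $\int|\nabla\chi_j|^2\pi\to0$. The next lemma adapts the method of Blyth, Brown and Eaton [13–15].

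**Lemma S1.2.** If $(\pi,b)$ is regular and $\pi$ is recurrent, then $\alpha^{\pi,b}$ has bounded regret and is undominated against $b$.

**Proof.** Put $e=\alpha^{\pi,b}-\tau(\vartheta)$. Lemma S1.1 and Minkowski's inequality give

$$\Big(\int_0^T\|e_t\|_4^2\,dt\Big)^{1/2}\le\int\phi(h)\|\tau(\vartheta+h)-\tau(\vartheta)\|\,dh\le K.\tag{S1}$$

Suppose $\alpha^{\pi,b}+\psi$ has no larger regret at every $\vartheta$. Then $\mathbb E\|\psi\|^2\le-2\mathbb E\langle e,\psi\rangle$, and so $\mathbb E\|\psi\|^2\le K$.

Fix $\chi=\chi_j$, and let $\hat\chi_t$ be the square root of the posterior mean of $\chi^2$. Let $d\mathbb M=\pi(\vartheta)\,d\vartheta\,d\mathbb P_\vartheta^b\,dt$, and set

$$\mathcal I=\int\chi^2|\psi|^2d\mathbb M<\infty,\qquad\mathcal E=\int(\chi-\hat\chi)^2|e|^2d\mathbb M.$$

The triangle inequality in $L^2$ of the posterior gives

$$(\chi(\vartheta)-\hat\chi_t)^2\le\int q_t^b(\vartheta,h)\big(\chi(\vartheta+h)-\chi(\vartheta)\big)^2dh.$$

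We have $\mathbb E[q_t^b|e_t|^2]\le\phi(h)\|e_t\|_4^2$, and $\pi(\vartheta)\le e^{2|h|}\pi(\vartheta+\lambda h)$ for $0\le\lambda\le1$. With (S1), these bounds yield

$$\mathcal E\le K\iint\pi(\vartheta)\phi(h)\big(\chi(\vartheta+h)-\chi(\vartheta)\big)^2dh\,d\vartheta\le K\int|\nabla\chi|^2\pi.$$

Conditioning on $\mathcal F_t$ shows that $\int\hat\chi^2|\psi|^2d\mathbb M=\mathcal I$ and $\int\hat\chi^2e^\top\psi\,d\mathbb M=0$. The last integral converges absolutely because $\int\chi^2|e|^2d\mathbb M$ and $\mathcal E$ are finite. Therefore

$$\mathcal I\le-2\int(\chi^2-\hat\chi^2)e^\top\psi\,d\mathbb M\le4\sqrt{\mathcal I\mathcal E}.$$

So $\mathcal I\le16\mathcal E\to0$ as $j\to\infty$. Hence $\psi=0$ under some $\mathbb P_\vartheta^b$, and therefore under all of them. $\square$

For $b=0$ the posterior strategy is explicit. Let $\hat\vartheta_t=(\hat z_t,\zeta-\hat z_t)$, let $\mathsf n_t$ be the Gaussian density of $\hat\vartheta_t-\vartheta$, and put $\partial=\nabla_{z_0}-\nabla_{\bar E}$. The first block row of the covariance of $\mathsf n_t$ is $(V_t,-V_t)$. Integration by parts gives

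$$\alpha_t^{\pi,0}=\alpha_t^*+L_tV_t\,\partial\log(\pi*\mathsf n_t)(\hat\vartheta_t),\tag{S2}$$

and the last factor is the posterior mean of $\partial\log\pi$.

For $\beta\ge1$ put $\ell(y)=(\beta^2+|y|_*^2)^{1/2}$, and write $\ell=\ell(\bar E)$. With $k=\max(r-2,0)$, define

$$\vartheta^\perp=(z_0+\bar E,(I-\Pi)\bar E),\qquad\pi_\beta=\ell^{-k}e^{-|\vartheta^\perp|},\qquad a(\vartheta)=k\,\mathsf G\mathcal S^+\bar E/\ell^2.$$

**Lemma S1.3.** For large $\beta$, the function $\log\pi_\beta$ is $2$-Lipschitz and $\pi_\beta$ is recurrent. Moreover, $\alpha_t^{\pi_\beta,0}-\alpha_t^*$ is the posterior mean of $a_t$.

**Proof.** The Lipschitz constant is at most $\sqrt3+K/\beta$. If $r=0$, then $\pi_\beta$ is integrable and we take $\chi_j=1$. Otherwise take $\chi_j=\min\{1,(2-\log|\bar E|_*/\log j)_+\}$ for large $j$. In the coordinates $(\Pi\bar E,\vartheta^\perp)$, we find $\int\chi_j^2\pi_\beta<\infty$ and

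$$\int|\nabla\chi_j|^2\pi_\beta\le\frac K{(\log j)^2}\int_j^{j^2}y^{r-3-k}\,dy\le\frac K{\log j}.$$

Finally, $\partial\log\pi_\beta-k\mathcal S^+\bar E/\ell^2$ lies in $\ker\mathcal S$, which $L_tV_t$ annihilates. Apply (S2). $\square$

## S2. Proofs

### S2.1 Proof of Theorem 4.1

If $r\le2$, then $a=0$. By Lemmas S1.2 and S1.3, $\alpha^*$ is undominated against $0$, so it forms an exact equilibrium. In view of Proposition 3.2, it remains to show that for any $r$, an exact equilibrium with finitely many strategies $\alpha^j$ of masses $\nu_j>0$ has $\alpha^j=\alpha^*$.

*Step 1: sufficiency.* Replacing $\alpha_t^j$ by $\mathbb E^0[\alpha_t^j\mid\hat z_t,\zeta]$ does not increase the regret. So $\alpha_t^j$ is already a function of $(\hat z_t,\zeta)$. By (6), $\sum_j\nu_j\alpha^j=\alpha^*$.

*Step 2: scalar problems.* Fix a row $l_t^\top$ of $L_t$ and the corresponding component of each strategy. At times when $l_t=0$, the target of this component is zero, so an undominated strategy sets it to zero. At other times put

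$$\sigma_t^2=l_t^\top V_tl_t,\qquad S_t=l_t^\top\hat z_t/\sigma_t,\qquad O_t=(\hat z_t-V_tl_tS_t/\sigma_t,\ \zeta).$$

Then $S_t\sim N(l_t^\top z_0/\sigma_t,1)$ is independent of $O_t$. Write the component of $\alpha_t^j$ as $\sigma_tf_{t,O_t}^j(S_t)$. Its contribution to the regret is

$$\tfrac12\int\sigma_t^2\,\mathbb E_\vartheta^0\,\varrho\big(l_t^\top z_0/\sigma_t,\ f_{t,O_t}^j\big)\,dt,$$

where $\varrho(\mu,f)$ is the squared-error risk of $f$ for one observation from $N(\mu,1)$. Taking a countable dense set of $\vartheta$ shows that, for almost every $(t,o)$, the risk of $f_{t,o}^j$ is finite on a dense set of $\mu$. It is then finite and continuous on $\mathbb R$.

We claim that $f_{t,o}^j$ is admissible for almost every $(t,o)$. Consider the pairs $f\ne f'$ in $L^2(N(0,1))$ with $\varrho(\mu,f')\le\varrho(\mu,f)<\infty$ for all rational $\mu$, and hence for all real $\mu$. They form a Borel set, because $\varrho(\mu,\cdot)$ is lower semicontinuous. The Jankov–von Neumann theorem [16, Theorem 18.1] gives a universally measurable choice of $f'$ for each inadmissible $f$ of finite risk. Replace every inadmissible $f_{t,o}^j$ by this choice. The resulting strategy has no larger regret, so it equals $\alpha^j$. This proves the claim.

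*Step 3: no finite cancellation.* For almost every $(t,o)$ we now have admissible estimators $f^j$ with $\sum_j\nu_jf^j(y)=y$ almost everywhere. We use the theorem of Sacks and Brown ([17]; [13, Theorem 3.1.1]): an admissible estimator of the mean of $N(\mu,1)$ under squared error equals $M'/M$ almost everywhere, where $M(y)=\int e^{y\mu}m(d\mu)$ is finite on $\mathbb R$ and $m$ is a nonzero positive measure.

The argument that follows is that of the Cramér and Linnik–Zinger decomposition theorems [18]. The functions $M_j$ are entire, and $\sum_j\nu_jM_j'/M_j=y$ holds as an identity of meromorphic functions. A zero of any $M_j$ would give a pole with positive residue. So no $M_j$ has a zero.

On $\mathbb R$, each $M_j'/M_j$ is nondecreasing, so its derivative lies in $[0,1/\nu_j]$. Since $|M_j(y)|\le M_j(\operatorname{Re}y)$, the function $M_j$ has order at most two. Hadamard's theorem gives $f^j(y)=\lambda_jy+c_j$.

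If $\lambda_j>1$, or if $\lambda_j=1$ and $c_j\ne0$, then $f^j$ is dominated by the identity. Since $\sum_j\nu_j\lambda_j=1$, every $f^j$ is the identity. Hence $\alpha^j=\alpha^*$. $\square$

### S2.2 Proof of Theorem 4.3

The use of deep valleys to force recurrence comes from the theory of motion in random potentials [19]. Let a type be an array $\iota=(\iota_{ij})_{1\le i\le2n,\,j\ge1}$ of independent uniform variables on $[0,1]$. Put $\omega(y)=\operatorname{dist}(y,\mathbb Z)$, fix $N\ge32n+1$, and define

$$\log\pi^\iota(\vartheta)=-\sum_{j\ge1}N^j\sum_{i=1}^{2n}\big[\omega(N^{-2j}\vartheta_i+\iota_{ij})-\omega(\iota_{ij})\big].$$

The series converges locally uniformly, and its Lipschitz constant is at most $\sqrt{2n}/(N-1)$. Set $\alpha^\iota=\alpha^{\pi^\iota,0}$. By (S2), $|\alpha_t^\iota-\alpha_t^*|\le K/N$, which is at most $\varepsilon$ for large $N$.

*Almost every type is undominated.* Call $j$ good if $\iota_{ij}\le1/(32n)$ for all $i$. These events are independent and have the same positive probability. So almost every type has infinitely many good levels.

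Let $j$ be good, and let $N^{2j}/4\le|\vartheta|_\infty\le N^{2j}/2$. The inner sum at level $j$ is at least $1/4-(2n+1)/(32n)\ge1/8$. The other levels contribute, in absolute value, at most

$$n\sum_{j'<j}N^{j'}+nN^{2j}\sum_{j'>j}N^{-j'}\le\frac{2nN^j}{N-1}\le\frac{N^j}{16}.$$

Thus $\pi^\iota\le e^{-N^j/16}$ on this shell. Let $\chi_j$ decrease linearly in $|\vartheta|_\infty$ from $1$ to $0$ across the shell. Along the good levels,

$$\int|\nabla\chi_j|^2\pi^\iota\le N^{4nj}e^{-N^j/16}\to0.$$

So $\pi^\iota$ is recurrent, and Lemma S1.2 applies.

*The profile is exact.* Write

$$\log(\pi^\iota*\mathsf n_t)(y)=\log\pi^\iota(y)+\log\int\frac{\pi^\iota(y+h)}{\pi^\iota(y)}\,\mathsf n_t(h)\,dh.$$

The first term has $\nu$-mean zero. The second is bounded, and its law does not depend on $y$, because changing $y$ shifts the uniform phases modulo one. The $\nu$-mean of the left side is therefore constant in $y$.

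The gradients are uniformly bounded, so we may differentiate under the mean. This gives $\int\nabla\log(\pi^\iota*\mathsf n_t)(y)\,\nu(d\iota)=0$ for every $y$. By (S2), $\int\alpha^\iota d\nu=\alpha^*$, and the profile is exact. $\square$

### S2.3 Proof of Theorem 5.1

Let $(\alpha,b)$ be an equilibrium with $\Delta\le\varepsilon$ and $|\bar E|_*\Delta\le\kappa$ everywhere, where $0<\varepsilon\le1/2$. It suffices to prove $\kappa\ge r-2-K\varepsilon^{1/4}$, since larger $\varepsilon$ are covered by enlarging $K$.

Take $c=\varepsilon^{1/4}$ and $\beta=\varepsilon^{-1/2}$. Define the strategies

$$\tilde\alpha=\alpha-\alpha^*,\qquad p=\mathsf G\mathcal S^+\hat E,\qquad\psi=\frac{cp-\tilde\alpha}{\ell(\hat E)^2}.$$

We compare $\alpha+\psi$ with $\alpha$.

*Preliminary bounds.* Fix $\vartheta$, work under $\mathbb P_\vartheta^b$, and put $e=\alpha-\tau(\vartheta)$. Then $\|\mathbb Ee\|=\Delta(\vartheta)$. Lemma 2.3 gives $\|b\|\le K\varepsilon$. By (5), at every parameter,

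$$e=e^*+\tilde\alpha+\rho,\qquad\|\rho\|+\|\mathbb E\tilde\alpha\|\le K\varepsilon,\tag{S3}$$

with $\rho$ deterministic.

Put $w=\ell^2/\ell(\hat E)^2$ and $Z=1+|\hat E-\bar E|_*$. The law of $Z$ does not depend on $\vartheta$ and has all moments. Since $\ell(\cdot)$ is $1$-Lipschitz for $|\cdot|_*$,

$$w^{\pm1}\le Z^2,\qquad|w-1|\le Z^4/\ell\le c^2Z^4.\tag{S4}$$

Let $\sigma^2=\mathbb E[w\|\tilde\alpha\|^2]$. It is finite because $w\le\ell^2/\beta^2$. For any random variable $X$, Cauchy–Schwarz gives

$$\mathbb E\big[\|\tilde\alpha\|\,|X|\big]\le K\sigma\|X\|_4.\tag{S5}$$

*Approximate orthogonality.* For a unit vector $v\in\mathbb R^n$, let $\vartheta'=\vartheta+c^2(v,-v)$. The likelihood ratio of $\mathbb P_{\vartheta'}^b$ to $\mathbb P_\vartheta^b$ is $\Lambda=e^{G-\mathbb EG^2/2}$, where

$$G=c^2v^\top\xi_T+\int_0^T\big(\mathcal Cb(\vartheta')-\mathcal Cb(\vartheta)\big)^\top dW.$$

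The Gaussian variable $G$ has standard deviation at most $Kc^2$, and its second term has standard deviation at most $K\varepsilon$. Hence $\|\Lambda-1-c^2v^\top\xi_T\|_4\le K\varepsilon$.

By (S3) at $\vartheta$ and $\vartheta'$, we have $\|\mathbb E[\tilde\alpha(\Lambda-1)]\|\le K\varepsilon$. With (S5), this gives

$$\big\|\mathbb E[\tilde\alpha\,v^\top\xi_T]\big\|\le Kc^2(1+\sigma).$$

Since $\tilde\alpha$ is adapted, $\mathbb E[\tilde\alpha_t\xi_T^\top]=\mathbb E[\tilde\alpha_t\xi_t^\top]$. Thus $|\mathbb E\langle e^*,\tilde\alpha\rangle|\le Kc^2(1+\sigma)$. Using (S3)–(S5), we conclude that

$$\mathbb E[w\langle e,\tilde\alpha\rangle]\ge\sigma^2-Kc^2(1+\sigma).\tag{S6}$$

*Gain from shrinkage.* Identity (8) also holds for $\gamma(y)=\mathcal S^+y/\ell(y)^2$, and $\operatorname{div}(\Pi y/\ell(y)^2)\ge(r-2)/\ell(y)^2$. Therefore

$$\mathbb E[w\langle e^*,p\rangle]\le-(r-2)\mathbb Ew\le-(r-2)+Kc^2.$$

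Let $\bar p=\mathsf G\mathcal S^+\bar E$. By (S4), $\|wp-\bar p\|\le2Z^4$. Hence

$$\mathbb E\langle e-e^*,wp\rangle=\langle\mathbb Ee,\bar p\rangle+\mathbb E\langle\tilde\alpha+\rho,wp-\bar p\rangle\le\kappa+K(\sigma+\varepsilon).$$

Adding the two estimates gives

$$\mathbb E[w\langle e,p\rangle]\le\kappa-(r-2)+K(\sigma+c^2).\tag{S7}$$

*Comparison of regrets.* Since $\|p\|\le\ell(\hat E)$ and $\ell(\hat E)^{-2}\le\varepsilon$, we have $\frac12\ell^2\mathbb E\|\psi\|^2\le Kc^2+\varepsilon\sigma^2$. Together with (S6) and (S7), this yields

$$\begin{aligned}\ell^2\big[\mathcal R_b(\vartheta,\alpha+\psi)-\mathcal R_b(\vartheta,\alpha)\big]&\le c(\kappa-r+2)+Kc\sigma+Kc^2-\tfrac12\sigma^2\\&\le c(\kappa-r+2+K'c).\end{aligned}$$

The constant $K'$ does not depend on $\vartheta$, $\varepsilon$ or the profile. Since $\alpha$ is undominated, the last expression is nonnegative. $\square$

### S2.4 Proof of Theorem 5.2

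We use the prior $\pi_\beta$ and solve for $b$. Take $\beta$ large enough that Lemma S1.3 applies and $\ell(\bar E)/\ell(\bar E+h_2)\le1+|h|$. Work in the Banach space of Borel maps with finite norm $\|b\|_\ell=\sup_\vartheta\ell\|b(\vartheta)\|$. Let $\mathcal B=\{\|b\|_\ell\le\beta\}$.

If $\varsigma\le1$, then $(\pi_\beta,b)$ is regular for $b\in\mathcal B$. Define

$$\mathfrak F(b)(\vartheta)_t=\mathbb E_\vartheta^b\alpha_t^{\pi_\beta,b}-L_tz_0=\int p_t^b(\vartheta,h)\big[L_th_1+(\mathcal Tb(\vartheta+h))_t\big]\,dh.$$

By Lemma S1.2, a fixed point of $\mathfrak F$ in $\mathcal B$ gives an equilibrium with one type.

*Contraction.* For $b,b'\in\mathcal B$, the quantity $\mathsf d$ of Lemma S1.1 is at most $\varsigma\|b-b'\|_\ell/\ell$. Hence

$$\|\mathfrak F(b)-\mathfrak F(b')\|_\ell\le2\varsigma\|b-b'\|_\ell\int(1+|h|)\phi(h)\,dh.$$

Take $\phi$ for the bound $\|H\|\le1$, and choose $\varsigma\le1$ so that the contraction factor is at most $1/2$. This choice depends only on $n,\Sigma_0,\Sigma^E$.

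*An approximate fixed point.* Let $b^0=(I-\mathcal T)^{-1}a$. The derivative of $y\mapsto y/(\beta^2+|y|^2)$ has norm at most $1/(\beta^2+|y|^2)$. Consequently, with constants independent of $\beta$,

$$\|a(\vartheta)\|\le\frac{r-2}{\ell},\qquad\|a(\vartheta+h)-a(\vartheta)\|\le\frac{K(1+|h|)^3}{\ell^2}.$$

The same bounds hold for $b^0$ up to a constant factor. Lemmas S1.1 and S1.3 give

$$\mathfrak F(0)(\vartheta)=\int p^0(\vartheta,h)\,a(\vartheta+h)\,dh=a(\vartheta)+O(\ell^{-2})\quad\text{in }\mathbb H.$$

Fix $\vartheta$ and compare $b^0$ with the constant map of value $b^0(\vartheta)$. A constant map cancels from the vector $v(h)$ in the proof of Lemma S1.1, so its kernel is $p^0$. That lemma therefore gives $|p_t^{b^0}-p_t^0|(\vartheta,h)\le K\phi(h)/\ell^2$. It follows that

$$\mathfrak F(b^0)(\vartheta)=a(\vartheta)+\mathcal Tb^0(\vartheta)+O(\ell^{-2})=b^0(\vartheta)+O(\ell^{-2}).$$

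Thus $\|\mathfrak F(b^0)-b^0\|_\ell\le K_1/\beta$ for a constant $K_1$.

*The fixed point.* Since $\|b^0\|_\ell\le K$, the closed ball of radius $2K_1/\beta$ around $b^0$ lies in $\mathcal B$ for large $\beta$. The contraction $\mathfrak F$ maps this ball into itself. Its fixed point satisfies

$$\Delta(\vartheta)\le\|a(\vartheta)\|+\|(I-\mathcal T)(b-b^0)(\vartheta)\|\le\frac{r-2+K/\beta}{\ell}.$$

This is (10). Letting $\beta\to\infty$ and applying Theorem 5.1 gives the last assertion. $\square$
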